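# A Square-Root Law for Subsampling Weak-Learners in Gradient Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Randomized Gradient Boosting Machine (RGBM) of Lu and Mazumder searches a random fraction $q$ of the weak-learners in each iteration. With uniform sampling, the linear rate can shrink in proportion to $q$, which cancels the saving. We ask how much of the greedy rate is retained by the *best* sampling rule. When the number of weak-learner groups is large, we determine the worst-case fraction exactly. It equals $(q+\sqrt q)/2$ when $q^{-1/2}$ is an integer, and is always within 3% of this value. It is attained by adding a bounded number of fixed groups to a uniform sample, and an online algorithm achieves it without preprocessing. For $K$ weak-learners and any sample size, the retained fraction is at least of order $\max\{\sqrt q,1/\ln K\}$. This order is sharp, except possibly for a factor $\ln\ln K$ in one range of parameters. For linearly independent weak-learners, $t$ candidates retain a fraction $1-O(1/t)$ in every dimension, and this order is also sharp.

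## 1 Introduction

The Gradient Boosting Machine (GBM) [7] spends most of its time searching for the weak-learner that best fits the current residual. Lu and Mazumder [13] restrict the search to a random subset. They bound the resulting linear rate by a Minimal Cosine Angle (MCA), which depends on the weak-learners and on the rule that draws the subset. All four of their rules sample uniformly. In this paper we treat the rule as a design variable, and compare the best rule of a given cost with the full search.

### 1.1 Randomized Gradient Boosting Machine

Let the columns $B_1,\dots,B_K$ of $B\in\mathbb R^{n\times K}$ be the predictions of the weak-learners on $n$ samples, scaled to unit length. We minimize
$$\mathcal L(\beta)=\sum_{i=1}^n\ell\big(y_i,(B\beta)_i\big),$$
where $\ell$ is $\mu$-strongly convex and $\sigma$-smooth in its second argument. The weak-learners are partitioned into nonempty groups $I_1,\dots,I_G$. A group may be a single weak-learner, or all stumps that split on one feature.

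RGBM starts from $\beta^0=0$. In iteration $m$ it computes the pseudo-residual $r^m$, the negative gradient of the loss in the predictions, and draws a set $T_m\subseteq[G]$. Among the weak-learners in these groups it selects an index $j_m$ maximizing $|\langle B_j,r^m\rangle|$. It then updates $\beta_{j_m}$, either by line search or by the step $\langle B_{j_m},r^m\rangle/\sigma$. GBM is the case $T_m=[G]$.

Let $\mathbb S$ be the unit sphere of $\operatorname{Range}(B)$, and put
$$|c|_g=\max_{j\in I_g}|\langle B_j,c\rangle|,\qquad |c|_T=\max_{g\in T}|c|_g,\qquad \Theta=\min_{c\in\mathbb S}|c|_{[G]},$$
with $|c|_\emptyset=0$. The number $\Theta>0$ is the MCA of the full search. Each iteration of GBM multiplies the optimality gap by at most $1-\frac\mu\sigma\Theta^2$ [13].

### 1.2 Optimal Selection Rules

A *selection rule with budget $t$* is a distribution $\pi$ on the subsets of $[G]$ of size at most $t$. The sets $T_m$ are drawn from it independently. Define
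$$\Lambda(\pi)=\min_{c\in\mathbb S}\ \mathbb E_{T\sim\pi}|c|_T^2,\qquad \Lambda_t=\max\{\Lambda(\pi):\pi\text{ has budget }t\}.$$
The MCA that [13] attaches to a rule is $\min_c\mathbb E|c|_T$, and its square is at most $\Lambda(\pi)$. We use $\Lambda(\pi)$ because it bounds the worst-case number of iterations from both sides (Proposition 1). Thus $\Lambda_t/\Theta^2\le1$ is the fraction of the greedy rate that can be retained by searching a fraction $q=t/G$ of the groups.

A uniform sample contains the best group with probability $q$, so it has $\Lambda(\pi)\ge q\Theta^2$. In general it does no better. If one weak-learner equals $e_1$ and all others equal $e_2$, then $\Theta^2=1/2$ and the uniform rule has $\Lambda(\pi)\le 2q\Theta^2$. This leads to our question: *how small can $\Lambda_t/\Theta^2$ be, and which rules attain the answer?*

### 1.3 Related Literature

**Sampling weak-learners.** Parnell et al. [19] extend the MCA analysis to a given non-uniform distribution over classes of weak-learners. Dubout and Fleuret [6] sample features adaptively in order to increase the expected one-step gain. Our online algorithm reuses the results of earlier searches, an idea familiar from lazy conditional gradient methods [3].

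**Greedy versus random selection.** Nutini et al. [18] compare greedy and random coordinate descent. Gower et al. [8] show that the greedy rate for linear systems dominates that of every fixed distribution. The random-then-greedy step also appears in the Sampling Kaczmarz–Motzkin method [5]. Haddock and Ma [10] bound its rate through the dynamic range of the current residual, and in the worst case their bound does not improve with the sample size.

**One candidate.** When a single weak-learner is drawn, the best distribution solves a semidefinite program [4, 9]. Its dual is the standard relaxation of the problem defining $\Theta^2$. Consequently the bound $\Lambda_1\gtrsim\Theta^2/\ln K$ restates a theorem of Nemirovski, Roos and Terlaky [16]. Likewise, the bound $\Lambda_1\ge\frac2\pi\Theta^2$ for independent columns restates the little Grothendieck inequality [17]. We claim neither as new. For larger budgets, $\mathbb E|c|_T^2$ is no longer a quadratic form. We know of no earlier comparison of $\Lambda_t$ with $\Theta^2$ beyond these two bounds and the factor $q$.

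### 1.4 Contributions

1. We show that the worst-case value of $\Lambda_t/\Theta^2$ tends to an explicit function $\kappa(q)\approx(q+\sqrt q)/2$ as $G\to\infty$ (Theorem 1). An online algorithm attains this rate without knowing $\Theta$ (Theorem 2).

2. For every budget we prove $\Lambda_t\ge\frac1{60}\sqrt{t/G}\,\Theta^2$ (Theorem 3). For linearly independent weak-learners we prove $\Lambda_t\ge(1-\frac{2\pi}{t+16})\Theta^2$ (Theorem 4).

3. We construct examples showing that these orders are sharp or nearly so (Theorem 5). A construction from finite geometry shows that the square root cannot be improved even when every group is a single weak-learner.

**Notation.** We write $[s]=\{1,\dots,s\}$ and $\Delta_m=\mathcal L(\beta^m)-\min\mathcal L$, and we assume $\Delta_0>0$. An unmarked norm is Euclidean. The letters $C,C_0,C_1,\dots$ denote universal constants. We let $c^m\in\mathbb S$ be the direction of the projection of $r^m$ onto $\operatorname{Range}(B)$, chosen arbitrarily if the projection vanishes.

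## 2 The Rate of a Selection Rule

The first part of the next proposition is the argument of [13] without the final use of Cauchy–Schwarz.

**Proposition 1.**

1. For any sets $T_m$, we have $\Delta_{m+1}\le(1-\frac\mu\sigma|c^m|_{T_m}^2)\Delta_m$. Under a rule $\pi$, therefore, $\mathbb E\Delta_M\le(1-\frac\mu\sigma\Lambda(\pi))^M\Delta_0$.
2. For the least squares loss and any rule $\pi$, there is a response $y$ with $\mathbb E\Delta_M\ge(1-4M\Lambda(\pi))\Delta_0$ for all $M$.

**Proof.** (1) Let $a$ be the length of the projection of $r^m$. Smoothness gives $\Delta_m-\Delta_{m+1}\ge a^2|c^m|^2_{T_m}/(2\sigma)$. Strong convexity gives $\Delta_m\le a^2/(2\mu)$.

(2) Let $y\in\mathbb S$ attain $\Lambda(\pi)$. Put $x=\|r^M\|$ and $Z=\sum_{m<M}|y|_{T_m}^2$. The steps $\rho_m$ satisfy $\sum_{m<M}\rho_m^2=1-x^2$, so
$$1-x\le\langle y-r^M,y\rangle=\sum_{m<M}\rho_m\langle B_{j_m},y\rangle\le\sqrt{(1-x^2)Z}.$$
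Hence $1-x^2\le(1+x)^2Z\le4Z$. Finally, $x^2=\Delta_M/\Delta_0$ and $\mathbb EZ=M\Lambda(\pi)$. ∎

For least squares, the worst-case number of iterations needed to halve the expected gap thus lies between $1/(8\Lambda(\pi))$ and $\lceil\ln2/\Lambda(\pi)\rceil$.

## 3 Machinery: Duality and the Function $\kappa$

### 3.1 A Least Favorable Residual

We combine the minimax theorem with the greedy chain used in submodular maximization [15].

**Proposition 2.**

1. Every random vector $c\in\mathbb S$ satisfies $\Lambda_t\le\max_{|T|\le t}\mathbb E|c|_T^2$.
2. There are a finitely supported random vector $c\in\mathbb S$ and sets $\emptyset=A_0\subseteq\dots\subseteq A_t\subseteq[G]$ such that the numbers $F_k=\mathbb E|c|^2_{A_k}$ satisfy $F_t\le\Lambda_t$ and
$$\mathbb E\big(|c|_g-|c|_{A_k}\big)_+^2\le F_{k+1}-F_k\qquad(g\in[G],\ 0\le k<t).\tag{1}$$

**Proof.** Part 1 follows by averaging over $c$. For part 2, apply the minimax theorem to the simplex of rules and the convex hull of the compact set $\{(|c|_T^2)_{|T|\le t}:c\in\mathbb S\}$. This gives a finitely supported $c$ for which part 1 is an equality. Obtain $A_{k+1}$ from $A_k$ by adding a group that maximizes $F_{k+1}$. Then (1) holds because $(|c|_g-|c|_A)_+^2\le|c|^2_{A\cup\{g\}}-|c|_A^2$. ∎

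### 3.2 The Function $\kappa$

For $0<q\le1$ and integers $r\ge1$, define
$$f_r(x)=\frac{r\,(q+2qx+x^2)}{(1+rx)^2},\qquad \kappa(q)=\inf_{x>0}\ \max_{r\ge1}f_r(x).$$
Note that $q+2qx+x^2=q(1+x)^2+(1-q)x^2$. Throughout, let $h=\lfloor q^{-1/2}\rfloor$ and $x_0=1/\sqrt{h(h+1)}$.

**Proposition 3.** The infimum is attained, and $\kappa$ is continuous on $(0,1]$. Moreover:

1. $f_h\ge\kappa(q)$ on $[x_0,\infty)$, and $f_{h+1}\ge\kappa(q)$ on $[0,x_0]$.
2. $0.97\,\frac{q+\sqrt q}2\le\kappa(q)\le\frac{q+\sqrt q}2$, with equality on the right when $q=h^{-2}$.

**Proof.** As a function of real $r$, the ratio $r/(1+rx)^2$ increases up to $r=1/x$ and then decreases. Its values at $h$ and $h+1$ cross at $x=x_0$. Hence $\max_rf_r$ equals $f_{h+1}$ on $[\frac1{h+1},x_0]$ and equals $f_h$ on $[x_0,\frac1h]$.

The derivative $f_r'(x)$ has the sign of the affine function $(1-qr)x-q(r-1)$, whose value at $x=1/r$ is $(1-qr^2)/r$. So $f_h$ is nondecreasing on $[\frac1h,\infty)$, and $f_{h+1}$ is decreasing on $[0,\frac1{h+1}]$. This proves part 1, and shows that the infimum is attained in $[\frac1{h+1},\frac1h]$.

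For part 2, write
$$f_r(x)=\frac{q+2qx+x^2}{4x}\cdot\frac{4rx}{(1+rx)^2}.$$
The first factor has minimum $(q+\sqrt q)/2$, attained at $x=\sqrt q$. The second factor is at most 1. On $[\frac1{h+1},\frac1h]$ the maximizing $r$ has $rx\in[2^{-1/2},2^{1/2}]$, so there the second factor exceeds $0.97$. If $q=h^{-2}$, the sign of $f_h'$ shows that $f_h\ge f_h(1/h)=(q+\sqrt q)/2$ everywhere.

Continuity follows from $\frac{q'}q\kappa(q)\le\kappa(q')\le\kappa(q)$ for $q'\le q$. ∎

## 4 Computational Guarantees for Optimal Selection Rules

### 4.1 Proportional Budgets: The Pinned Rule

Let $U$ be a uniformly random $t$-subset of $[G]$, and let $q=t/G$. Given $P\subseteq[G]$, the *pinned rule* searches $P\cup U$. Fix $\delta\in(0,1)$ and put $w=1+\lceil q^{-1}\ln(1/\delta)\rceil$.

**Theorem 1.**

1. For every $B$ and every partition, there is a set $P$ of at most $(2h-1)w$ groups whose pinned rule satisfies $\Lambda(\pi)\ge(1-\delta)\kappa(q)\Theta^2$.
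2. For all $1\le t\le G$, there are weak-learners in $G$ groups of equal size with $\Lambda_t\le\kappa(q)\Theta^2$.

Consequently, if $G\to\infty$ and $t/G\to q\in(0,1]$, then
$$\inf\ \frac{\Lambda_t}{\Theta^2}\ \longrightarrow\ \kappa(q),$$
where the infimum is over all families of weak-learners with $G$ groups.

**Remark 1.** The bound on $|P|$ does not depend on $n$, $K$, $G$ or $\Theta$. Suppose that all groups are equally costly to search and that $G$ is large. Then the guaranteed total search cost is about $q/\kappa(q)\approx2\sqrt q/(1+\sqrt q)$ times that of GBM, for every family of weak-learners.

The proof rests on the following proposition. Let $S(c)$ be the set of the $\min\{w,G\}$ groups with the largest values of $|c|_g$, with ties broken by index. Call $c\in\mathbb S$ *slow for $P$* if
$$\mathbb E|c|^2_{P\cup U}<(1-\delta)\kappa(q)\Theta^2 .$$
A slow direction is well correlated with only a few groups. If several slow directions relied on disjoint sets of groups, a signed combination of them would be poorly correlated with every group. This would contradict the definition of $\Theta$.

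**Proposition 4.** There are no directions $c_1,\dots,c_{2h}$ and sets $P_1,\dots,P_{2h}$ such that each $c_i$ is slow for $P_i$, and $S(c_l)\subseteq P_i$ whenever $l<i$.

**Proof.** Suppose they exist, and write $\kappa=\kappa(q)$. The sets $D_i=S(c_i)\setminus P_i$ are pairwise disjoint. Put
$$v_i=|c_i|_{[G]},\qquad Y_i=|c_i|_{[G]\setminus D_i}.$$
With probability $q$, the sample $U$ contains the top group of $c_i$. Given that it does not, it still meets $S(c_i)$ with probability at least $1-(1-q)^{w-1}\ge1-\delta$. Whenever $U$ meets $S(c_i)$, we have $|c_i|_{P_i\cup U}\ge Y_i$. Thus $\mathbb E|c_i|^2_{P_i\cup U}\ge qv_i^2+(1-q)(1-\delta)Y_i^2$, and slowness implies
$$qv_i^2+(1-q)Y_i^2<\kappa\Theta^2 .$$
Since $v_i\ge\Theta$ and $\kappa\le1$, this forces $Y_i<v_i$. Set $\alpha_i=1/(v_i-Y_i)$ and $x_i=\alpha_iY_i$. Then $\alpha_iv_i=1+x_i$, and the last inequality becomes
$$q+2qx_i+x_i^2<\kappa\Theta^2\alpha_i^2.\tag{2}$$

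Among the $2h$ numbers $x_i$, either $h$ are at least $x_0$, or $h+1$ are below $x_0$. Let $H$ be the corresponding set of $r\in\{h,h+1\}$ indices, and let $\bar x$ be the mean of the $x_i$ over $H$. Proposition 3 gives $f_r(\bar x)\ge\kappa$.

By averaging over signs, we can choose $\epsilon_i=\pm1$ such that $c=\sum_{i\in H}\epsilon_i\alpha_ic_i$ has $\|c\|^2\ge\sum_{i\in H}\alpha_i^2$. Each group lies in at most one $D_i$, so the triangle inequality gives $|c|_{[G]}\le1+r\bar x$. By the definition of $\Theta$, inequality (2) and convexity,
$$\kappa(1+r\bar x)^2\ \ge\ \kappa\Theta^2\sum_{i\in H}\alpha_i^2\ >\ r\,(q+2q\bar x+\bar x^2).$$
This says that $f_r(\bar x)<\kappa$, a contradiction. ∎

**Proof of Theorem 1.** (1) Start from $P=\emptyset$. As long as some $c$ is slow for $P$, add $S(c)$ to $P$. By Proposition 4, this stops after at most $2h-1$ additions.

(2) Let $x$ attain $\kappa(q)$, and put $\omega=\max_r r/(1+rx)^2$. In $\mathbb R^G$, let group $g$ consist of the vectors $(\epsilon_ge_g+x\epsilon)/R$ with $\epsilon\in\{\pm1\}^G$, where $R$ is the common length of the numerators. These vectors span $\mathbb R^G$, and $R|c|_g=|c_g|+x\|c\|_1$.

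Let $N(s)$ be the number of coordinates with $|c_i|>s$. The vector $(|c_i|)_i$ is the integral over $s$ of the indicators of these sets of coordinates. Therefore
$$\|c\|\le\int_0^{\|c\|_\infty}\!\sqrt{N(s)}\,ds\le\sqrt\omega\int_0^{\|c\|_\infty}\!\big(1+xN(s)\big)\,ds=\sqrt\omega\,R\,|c|_{[G]} ,$$
so $R^2\Theta^2\ge1/\omega$. Proposition 2(1), with $c$ uniform on $\{e_1,\dots,e_G\}$, gives $R^2\Lambda_t\le q(1+x)^2+(1-q)x^2$. Hence $\Lambda_t/\Theta^2\le(q+2qx+x^2)\,\omega=\kappa(q)$.

For the limit, apply part 1 with sample size $\lfloor(1-\delta)t\rfloor$. The size of $P$ stays bounded, so the pinned rule eventually has budget $t$. Now let $\delta\to0$, and use part 2 and the continuity of $\kappa$. ∎

The proof of part 1 searches over all slow directions. An algorithm only has to deal with the directions that it meets.

> **Algorithm 1: RGBM with online pinning**
>
> **Initialization.** Set $\beta^0=0$, $\eta=\delta q$ and $W=\lceil2h/\delta\rceil$.
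>
> For $m=0,\dots,M-1$:
>
> (1) Let $P^m$ be the union of the $W$ most recently stored sets, or of all stored sets if there are fewer.
>
> (2) With probability $\eta$, perform a *scan*: take $T_m=[G]$ and store $S(c^m)$. Otherwise take $T_m=P^m\cup U$ with a fresh sample $U$.
>
> (3) Perform the RGBM update using $T_m$.

The set $S(c^m)$ is found by ranking the values $|r^m|_g$, which a scan computes in any case.

**Theorem 2.** In expectation, Algorithm 1 searches at most $(1+\delta)t+Ww$ groups per iteration. For all $M$,
$$\mathbb E\ln\frac{\Delta_M}{\Delta_0}\le-\frac\mu\sigma\,(1-\delta)\,\kappa(q)\,\Theta^2\Big((1-\delta)M-\frac{2h}{\delta q}\Big).$$

**Proof.** The cost bound follows from $\eta G=\delta t$. Call iteration $m$ slow if $c^m$ is slow for $P^m$, and let $N$ be the number of slow iterations. By Proposition 4, fewer than $2h$ of any $W$ consecutive scans occur at slow iterations. Whether an iteration is slow is determined before the coin in step (2) is tossed. Counting the scans at slow iterations therefore gives
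$$\eta\,\mathbb EN\le2h\,(1+\eta M/W),\qquad\text{so}\qquad \mathbb EN\le2h/\eta+\delta M .$$
At any other iteration, the conditional mean of $|c^m|^2_{T_m}$ is at least $(1-\delta)\kappa(q)\Theta^2$. The claim follows because $\ln(\Delta_M/\Delta_0)\le-\frac\mu\sigma\sum_{m<M}|c^m|^2_{T_m}$ by Proposition 1. ∎

### 4.2 Arbitrary Budgets

When $t$ is small, the pinned set may not fit in the budget. The square-root law still holds, with a smaller constant.

**Theorem 3.** For every $B$, every partition and every $1\le t\le G$,
$$\Lambda_t\ \ge\ \Theta^2\max\Big\{\frac1{60}\sqrt{\frac tG},\ \frac1{2\ln(eK)}\Big\}.$$

We use the following form of Bennett's inequality [1]. If $X_i\in[0,b]$ are independent and $\sum_i\mathbb EX_i^2\le V$, then
$$\mathbb P\Big(\sum_i(X_i-\mathbb EX_i)\ge2b\Big)\le\Big(\frac{eV}{2b^2}\Big)^2.\tag{3}$$

**Proof of Theorem 3.** Let $c$ be as in Proposition 2(2). Put $\lambda=\Lambda_t$ and $R=G/t$. Some $k<t$ has $F_{k+1}-F_k\le\lambda/t$. Define $Y(c)=|c|_{A_k}$ and $z_g(c)=(|c|_g-Y(c))_+$. Then $\mathbb EY^2\le\lambda$, and $\mathbb Ez_g^2\le\lambda/t$ by (1).

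By Markov's inequality, the event $Y^2+R^{-1}\sum_gz_g^2\le4\lambda$ has probability at least $1/2$. Conditioned on this event,
$$Y\le2\sqrt\lambda,\qquad z_g\le b:=2\sqrt{R\lambda},\qquad \mathbb Ez_g^2\le2\lambda/t .$$
Draw $r=\lfloor\sqrt{2R}\rfloor$ independent vectors $c_1,\dots,c_r$ from the conditional law. Apply (3) with $V=2r\lambda/t$, and take a union bound over the groups. The probability that $\sum_iz_g(c_i)>r\sqrt{2\lambda}+2b$ for some $g$ is at most
$$G\Big(\frac{er}{4G}\Big)^2\le\frac{e^2}8<1 .$$
Fix a draw for which this does not happen, and choose signs with $\|\sum_i\epsilon_ic_i\|\ge\sqrt r$. Then
$$\Theta\sqrt r\le\max_g\sum_i|c_i|_g\le\big((2+\sqrt2)\,r+4\sqrt R\big)\sqrt\lambda .$$
Since $r/\sqrt R\in[2^{-1/2},2^{1/2}]$, this gives $\Theta^2\le60\sqrt R\,\lambda$.

The second bound is the rounding argument of [16]. Let $\zeta\in\operatorname{Range}(B)$ be a centered Gaussian vector with covariance $\mathbb E\,cc^{T}$, where $c$ has its unconditioned law. Then $\mathbb E\|\zeta\|^2=1$, and each $\langle B_j,\zeta\rangle$ has variance at most $F_1\le\lambda$. Hence
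$$\Theta^2\le\mathbb E\max_j\langle B_j,\zeta\rangle^2\le\lambda\int_0^\infty\min\{1,Ke^{-s/2}\}\,ds=2\lambda\ln(eK).\qquad∎$$

### 4.3 Linearly Independent Weak-Learners

**Theorem 4.** If the columns of $B$ are linearly independent, then for every partition and every $1\le t\le G$,
$$\Lambda_t\ge\Big(1-\frac{2\pi}{t+16}\Big)\Theta^2 .$$

**Remark 2.** With the least squares loss, this setting is coordinate descent on an arbitrary strongly convex quadratic with unit diagonal. There $\Theta^2$ is the Gauss–Southwell rate of [18]. Thus $O(1/\varepsilon)$ partial derivatives per step, drawn from a suitable fixed distribution on subsets, give a $1-\varepsilon$ fraction of that rate in any dimension.

We use the little Grothendieck inequality in the form of [17]. If $Q$ is a positive semidefinite quadratic form and $z$ is a random vector, then
$$\mathbb E\,Q(z)\le\frac\pi2\,\max_j\mathbb Ez_j^2\,\max_{\|x\|_\infty\le1}Q(x).\tag{4}$$

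**Proof of Theorem 4.** The map $c\mapsto B^Tc$ is a bijection from $\operatorname{Range}(B)$ onto $\mathbb R^K$. Define $Q$ by $Q(B^Tc)=\|c\|^2$. Then $Q(x)\le\|x\|_\infty^2/\Theta^2$ for all $x\in\mathbb R^K$.

Let $c$ be as in Proposition 2(2), and put $\varphi_k=F_k/\Theta^2\in[0,1]$. For $k<t$, write $B^Tc=x+z$, where $x$ is obtained by clipping each coordinate to $[-|c|_{A_k},|c|_{A_k}]$. Then $\mathbb EQ(x)\le\varphi_k$. By (1) and (4), $\mathbb EQ(z)\le\frac\pi2(\varphi_{k+1}-\varphi_k)$. Since $Q(x+z)=1$, Minkowski's inequality gives
$$1\le\sqrt{\varphi_k}+\sqrt{\tfrac\pi2(\varphi_{k+1}-\varphi_k)}.$$
Let $d_k=1-\varphi_k$; we may assume $d_t>0$. The case $k=0$ gives $d_1\le1-2/\pi$. In general $1-\sqrt{\varphi_k}\ge d_k/2$, so $d_{k+1}\le d_k-d_k^2/(2\pi)$. This implies $1/d_{k+1}\ge1/d_k+1/(2\pi)$, and therefore
$$\frac1{d_t}\ge\frac\pi{\pi-2}+\frac{t-1}{2\pi}\ge\frac{t+16}{2\pi}.\qquad∎$$

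## 5 Matching Examples

The groups in Theorem 1(2) are exponentially large. We now prescribe the partition, which may in particular consist of singletons.

**Theorem 5.**

1. For all $1\le t\le G\le K$ and every partition of $[K]$ into $G$ groups, there is a matrix $B$ with
$$\Lambda_t\le C\,\Theta^2\max\Big\{\sqrt{\frac tG},\ \frac1{\Gamma}\Big\},\qquad \Gamma=\ln\frac{eK}t+\frac{\ln t}{\ln\ln(16t)}.$$
2. For every $t$, there are linearly independent weak-learners, in singleton groups, with $\Lambda_t\le(1-10^{-6}/t)\,\Theta^2$.

**Remark 3.** Theorem 3 is therefore sharp up to a constant when $t\le K^{1-\varepsilon}$ for a fixed $\varepsilon>0$. It is also sharp up to a constant when $\sqrt{G/t}\le\ln(eK)/\ln\ln(16K)$. In the remaining range, it is sharp up to a factor $O(\ln\ln K)$.

### 5.1 Reduction to Systems of Functionals

We first remove the requirement that the columns have unit length.

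**Proposition 5.** Let $a_1,\dots,a_J$ be linear functionals on a Euclidean space $V$, with $\max_j|a_j(u)|\ge\theta\|u\|$ for all $u$ and some $\theta>0$. For large $R$, there are $2J$ unit vectors $B_j^\pm\in V\oplus\mathbb R^J$ that span this space and satisfy
$$\langle B_j^\pm,(u,0)\rangle=a_j(u)/R,\qquad \liminf_{R\to\infty}R^2\Theta^2\ge\theta^2 .$$
They are linearly independent if the $a_j$ are.

**Proof.** Identify $a_j$ with a vector. Put $B_j^\pm=(a_j/R,\pm s_je_j)$, where $s_j^2=1-\|a_j\|^2/R^2$. Taking sums and differences proves the claims on span and independence. If the unit vector $(u,v)$ attains $\Theta$, then $|a_j(u)|/R+s_j|v_j|\le\Theta$ for all $j$. Hence $1\le\Theta^2(R^2/\theta^2+\sum_js_j^{-2})$. ∎

**Definition.** Let $L\ge3$ be an integer. An *$L$-system of size $(N,J)$* consists of unit vectors $\phi_1,\dots,\phi_N$ in a Euclidean space, *private* functionals $a_1,\dots,a_N$, and *common* functionals $a_{N+1},\dots,a_J$, with $J>N$, such that:

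- **(a)** $|a_i(\phi_i)|\le L$, and $|a_j(\phi_i)|\le2$ whenever $j\ne i$;
- **(b)** if $|a_j(u)|\le1$ for all $j$, then $\|u\|^2\le10/L$.

**Proposition 6.** Suppose there is an $L$-system with $tL^2\le N\le G/2$ and $J\le K/2$. Then every partition of $[K]$ into $G$ groups admits a matrix $B$ with $\Lambda_t\le100\,\Theta^2/L$.

**Proof.** Apply Proposition 5 with $R$ so large that $R^2\Theta^2\ge L/20$. Place the $2N$ private columns in distinct groups. Fill the other positions with all the common columns, repeating them as needed. Any $t$ groups contain a private column for at most $t$ indices $i$. Proposition 2(1), with $c$ uniform on the vectors $(\phi_i,0)$, gives $R^2\Lambda_t\le4+tL^2/N\le5$. ∎

We use the $\varepsilon$-net theorem [2, 11] in the following form. For a finitely supported probability measure on $\mathbb R^D$ and $0<p\le1/2$, some subset of its support, of size at most $C_0D/p^2$, meets every half-space of measure at least $p$. The next proposition is a version of known results on Rademacher sums and random polytopes [12, 14].

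**Proposition 7.** For all integers $D,L\ge1$, there is a set $\mathcal E\subseteq\{\pm1\}^D$ of size at most $De^{C_1L}$ with the following property. If $|\langle\epsilon,v\rangle|\le1$ for all $\epsilon\in\mathcal E$, then
$$\|v\|\le2\qquad\text{and}\qquad\|v\|^2\le\max\{3\|v\|_\infty,\ 9/L\}.$$

**Proof.** Let $\mathcal E$ be a net for the uniform measure $\nu_0$ on $\{\pm1\}^D$, with $p=e^{-L}/4<3/32$. Let $v\neq0$ satisfy the hypothesis. The Paley–Zygmund inequality and symmetry give $\nu_0(\langle\epsilon,v\rangle\ge\|v\|/2)\ge3/32$. Hence $\|v\|\le2$.

Put $z=v/\max\{\|v\|_\infty,\|v\|/\sqrt L\}$, and let $\nu$ be the product measure on $\{\pm1\}^D$ with mean $z$. By Cantelli's inequality, the half-space $A=\{\langle\epsilon,v\rangle\ge\langle z,v\rangle-\|v\|\}$ has $\nu(A)\ge1/2$. By Cauchy–Schwarz,
$$\nu(A)^2\le\nu_0(A)\prod_i(1+z_i^2)\le e^L\nu_0(A).$$
So $\mathcal E$ meets $A$, and $\langle z,v\rangle\le1+\|v\|\le3$. This is the second inequality. ∎

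In $\mathbb R^N$, take $\phi_i=e_i$, the private functionals $u\mapsto Lu_i$, and the common functionals $\mathcal E$. For every $N$, this gives an $L$-system with
$$J\le N(1+e^{C_1L}).\tag{5}$$

### 5.2 A System with Few Common Functionals

The bound (5) allows exponentially more common functionals than private ones. To obtain the square root for singleton groups, we need the two numbers to be comparable.

**Proposition 8.** If $L\ge3$ and $t\ge e^{C_2L\ln L}$, there is an $L$-system with $tL^2\le N\le2tL^2$ and $J\le2N$.

**Proof.** *The vectors.* Let $\mathbb F$ be a field with $s$ elements, where $s$ is a power of two and $64L^4\le s<128L^4$. Let $E=E_1\oplus\dots\oplus E_b$ with each $E_i=\mathbb F^d$, and let $X=E_1\cup\dots\cup E_b$. The integers $b$ and $d$ are chosen below.

A *column* is a set $\{k\}\times X$ with $k\in\mathbb F$. A *line* is a set $\{(k,x+kx'):k\in\mathbb F\}$. Call a line in $\mathbb F\times E$ *admissible* if $x$ and $x'$ lie in a common $E_i$. There are $N=b(s^{2d}-1)+1$ admissible lines, and any two share at most one point.

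Every line that contains three points of $\mathbb F\times X$ is admissible. This is clear if $x'=0$. Otherwise, the second coordinates of the three points are distinct and linearly dependent. Two of them must then lie in the same $E_i$, and hence so do $x$ and $x'$.

Our Euclidean space consists of the functions $u:\mathbb F\times X\to\mathbb R$, with
$$\|u\|^2=\frac1s\sum_k\|u_k\|_2^2,\qquad u_k=u(k,\cdot).$$
A function $a$ on $\mathbb F\times X$ acts as the functional $a(u)=\sum_{k,x}a(k,x)u(k,x)$. For each admissible line $\lambda$, take the unit vector $\phi_\lambda=\mathbf 1_\lambda$ and the private functional $a_\lambda=\frac Ls\mathbf 1_\lambda$. These satisfy (a).

*The common functionals.* There are two kinds. For the first kind, take $\mathcal E\subseteq\{\pm1\}^X$ from Proposition 7 and add the all-ones vector. Place each of these vectors on each single column. The resulting functionals take the values $\pm1$ on every $\phi_\lambda$.

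For the second kind, define a *pattern* to be a function on $\mathbb F\times\mathbb F^2$ of one of two forms:

- $\mathbf 1_Z$, where $Z$ consists of $L$ points with distinct first coordinates, no three on a line;
- $\mathbf 1_Z-\frac Ls\mathbf 1_{\lambda}$, where $Z$ consists of $L$ points of a line $\lambda$.

There are at most $s^{3L}$ patterns. The sum of a pattern over any line is at most 2 in absolute value. For a pattern $\psi$ and a linear map $\xi:E\to\mathbb F^2$, put $\psi^\xi(k,x)=\psi(k,\xi x)$. The map $(k,x)\mapsto(k,\xi x)$ sends each line bijectively onto a line, so $\psi^\xi$ satisfies (a).

Choose $\psi$ and $\xi$ independently and uniformly. The functionals of the second kind are a net for the law of $\psi^\xi$, with $p=s^{-3L}/2$.

*The size.* Since $|X|\le bs^d$, the number of common functionals is at most
$$s\big(|X|e^{C_1L}+1\big)+4C_0\,s|X|\,s^{6L}\le b\,s^{d+C_3L},$$
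where $C_3$ is a universal integer. Take $d=C_3L+1$. Then this number is at most $bs^{2d-1}\le N$, so $J\le2N$. Also $s^{2d}\le e^{C_2L\ln L}\le t$ for a suitable $C_2$. We can therefore choose $b$ with $tL^2\le N\le2tL^2$.

*Property (b).* Suppose that all our functionals are at most 1 in absolute value at $u$. Those of the first kind give, for every $k$,
$$\Big|\sum_xu_k(x)\Big|\le1,\qquad\|u_k\|_2\le2,\qquad\|u_k\|_2^2\le\max\{3\|u_k\|_\infty,\ 9/L\}.\tag{6}$$
We claim that fewer than $2L^3$ columns have $\|u_k\|_\infty>3/L$. Given the claim, (6) yields $\|u\|^2\le9/L+8L^3/s\le10/L$, as required.

Suppose the claim fails. After replacing $u$ by $-u$ if necessary, there is a set $\Omega$ of $L^3$ points, in distinct columns, on which $u>3/L$. Take a maximal subset of $\Omega$ with no three points on a line. There are two cases.

- If this subset has at least $L$ points, let $Z$ consist of $L$ of them, and put $a=\mathbf 1_Z$.
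- Otherwise, fewer than $L^2$ lines cover $\Omega$. One of them, say $\lambda$, contains a set $Z$ of $L$ points of $\Omega$. This line is admissible, and we put $a=\mathbf 1_Z-a_\lambda$.

In both cases $a(u)>2$. Moreover, $a$ has at most one nonzero value in each column. Denote this value by $\alpha_k$ and its position by $(k,x_k)$. Then $\sum_k|\alpha_k|\le2L$.

For uniformly random $\xi$, let $\psi$ be the function with value $\alpha_k$ at each $(k,\xi x_k)$ and zero elsewhere. In the second case, $\psi$ is always a pattern. In the first case, a given triple of $Z$ becomes collinear only if $\xi$ annihilates a certain nonzero vector. So $\psi$ is a pattern except with probability at most $L^3/s^2\le1/4$. We have
$$\psi^\xi(u)=a(u)+\sum_k\alpha_k\chi_k,\qquad \chi_k=\sum_{x\ne x_k}u_k(x)\,\mathbf 1\{\xi(x-x_k)=0\}.$$
Each indicator has mean $s^{-2}$, so $|\mathbb E\chi_k|\le3/s^2$ by (6). Classify the points $x\ne x_k$ by the span of $x-x_k$. Each class has fewer than $s$ elements. The indicators agree within a class and are pairwise independent across classes. Hence
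$$\operatorname{Var}\chi_k\le s^{-2}\cdot s\,\|u_k\|_2^2\le4/s .$$
It follows that $\mathbb E|\chi_k|\le3/\sqrt s$, and so $\mathbb E|\sum_k\alpha_k\chi_k|\le6L/\sqrt s\le1/4$.

By Markov's inequality, for at least half of all maps $\xi$ there is a pattern $\psi$ with $\psi^\xi(u)>1$. The half-space of functionals that exceed 1 at $u$ therefore has measure at least $s^{-3L}/2$. It contains a functional of the second kind, which is a contradiction. ∎

### 5.3 Proof of Theorem 5

(1) Let $\gamma_0>0$ be a small universal constant. The system in (5), with $N=tL^2$, meets the hypotheses of Proposition 6 whenever
$$3\le L\le\gamma_0\min\{\sqrt{G/t},\ \ln(eK/t)\}.$$
The system of Proposition 8 exists and meets them whenever
$$3\le L\le\gamma_0\min\{\sqrt{G/t},\ \ln t/\ln\ln(16t)\}.$$
Apply Proposition 6 with the largest integer $L$ allowed by either condition. If there is none, then $\min\{\sqrt{G/t},\Gamma\}$ is bounded, and the claim follows from $\Lambda_t\le\Theta^2$.

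(2) Put $d=(1000t)^2$ and $\gamma=1/(100\sqrt d)$. Let $v_1,\dots,v_J\in\mathbb R^d$ be the vectors $\gamma e_1,\dots,\gamma e_d$, followed by the vectors $2^{-d}\epsilon$ with $\epsilon\in\{\pm1\}^d$. Define
$$Q(x)=\Big\|\sum_jx_jv_j\Big\|^2,\qquad H=\max_{\|u\|=1}\sum_j|\langle v_j,u\rangle|=\max_{\|u\|=1}\big(\gamma\|u\|_1+\mathbb E|\langle\epsilon,u\rangle|\big).$$
Then $1\le H\le1.01$ and $Q(x)\le H^2\|x\|_\infty^2$.

We claim that every maximizer $u$ has $\|u\|_\infty>1/2$. The variable $Z=\langle\epsilon,u\rangle$ satisfies $\mathbb E|Z|\ge0.99$, so $\mathbb E(|Z|-1)^2\le0.02$. Since $-s^{-2}\ln\cos s$ increases on $(0,\pi/2)$, we have $\cos(\pi s/2)\ge4^{-s^2}$ for $|s|\le1/2$. If $\|u\|_\infty\le1/2$, we reach the contradiction
$$\tfrac14\le\prod_i\cos\tfrac{\pi u_i}2=\mathbb E\cos\tfrac{\pi Z}2\le\tfrac\pi2\,\mathbb E\big||Z|-1\big|\le\tfrac\pi2\sqrt{0.02}<\tfrac14 .$$

By symmetry, for each $i\in[d]$ there is a maximizer $u^i$ with $u^i_i>1/2$. Define $x^i\in\mathbb R^J$ by $x^i_i=2$ and $x^i_j=\operatorname{sign}\langle v_j,u^i\rangle$ for $j\ne i$. Taking the inner product of $\sum_jx^i_jv_j$ with $u^i$ gives $\sqrt{Q(x^i)}\ge H+\gamma/2$. On the other hand, for any set $T$ of at most $t$ coordinates, the average over $i$ of $\max_{j\in T}(x^i_j)^2$ is at most $1+3t/d$.

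Give $\mathbb R^J$ the squared Euclidean norm $Q(x)+\tau\sum_jx_j^2$, where $\tau>0$. Apply Proposition 5 to the coordinate functionals, with $\theta^{-2}=H^2+\tau J$. Then apply Proposition 2(1) with $c$ uniform on the normalized vectors $(x^i,0)$. Letting $R\to\infty$ and then $\tau\to0$, we obtain
$$\limsup\frac{\Lambda_t}{\Theta^2}\le\frac{1+3t/d}{(1+\gamma/(2H))^2}\le\frac{1+3\cdot10^{-6}/t}{1+9\cdot10^{-6}/t}<1-\frac{10^{-6}}t.\qquad∎$$

## 6 Discussion

Uniform subsampling is slow on residuals that correlate well with only a few groups. Proposition 4 shows that a bounded set of groups repairs all such residuals at once, up to the level $\kappa(q)\Theta^2$. Theorem 1 shows that no selection rule of the same budget can guarantee a higher level.

Our comparisons concern worst-case rates for the training loss, and GBM may run faster than its worst case on a particular response. For fixed $\delta$, the pinned set has $O(q^{-3/2})$ groups, so our bound on its cost is negligible only when $G\gg q^{-5/2}$. For smaller $G$, Theorem 3 still provides a good rule, but we do not give an efficient way to compute it. Our extremal examples use general weak-learners, so stumps or trees may allow better bounds.

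Two questions remain open. The first is whether the factor $\ln\ln K$ in Remark 3 can be removed. The second is whether rules that adapt to the trajectory, as Algorithm 1 does, can exceed $\kappa(q)$. Our examples limit only those rules that draw the sets $T_m$ independently from a fixed distribution.

## References

[1] G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57 (1962).

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36 (1989).

[3] G. Braun, S. Pokutta and D. Zink. Lazifying conditional gradient algorithms. *ICML*, 2017.

[4] L. Dai, M. Soltanalian and K. Pelckmans. On the randomized Kaczmarz algorithm. *IEEE Signal Process. Lett.* 21 (2014).

[5] J. De Loera, J. Haddock and D. Needell. A sampling Kaczmarz–Motzkin algorithm for linear feasibility. *SIAM J. Sci. Comput.* 39 (2017).

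[6] C. Dubout and F. Fleuret. Adaptive sampling for large scale boosting. *J. Mach. Learn. Res.* 15 (2014).

[7] J. Friedman. Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29 (2001).

[8] R. Gower, D. Molitor, J. Moorman and D. Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604.

[9] R. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36 (2015).

[10] J. Haddock and A. Ma. Greed works: an improved analysis of sampling Kaczmarz–Motzkin. arXiv:1912.03544.

[11] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2 (1987).

[12] A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195 (2005).

[13] H. Lu and R. Mazumder. Randomized gradient boosting machine. *SIAM J. Optim.* 30 (2020). arXiv:1810.10158.

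[14] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109 (1990).

[15] G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14 (1978).

[16] A. Nemirovski, C. Roos and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.* 86 (1999).

[17] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9 (1998).

[18] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.

[19] T. Parnell et al. SnapBoost: a heterogeneous boosting machine. *NeurIPS*, 2020. arXiv:2006.09745.
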